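# Minimax Optimal Fixed-Budget Differentially Private Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-budget best arm identification (BAI) under $\varepsilon$-differential privacy ($\varepsilon$-DP) in $K$-armed, $d$-dimensional linear bandits with rewards in $[0,1]$. The best known error bound, due to Chen, Karthik, Chee and Tan (2024), holds for sufficiently large budgets and depends on the gaps of the $d^2$ best arms. We give a polynomial-time policy, DP-SPAN, whose bound depends only on the $d$ best arms. This enlarges the error exponent by a factor of up to order $d$, and the bound holds from an explicit budget onwards. We also prove a non-asymptotic lower bound. Together, the two bounds determine the minimax budget over all $d$-dimensional arm sets up to universal constants, jointly in the dimension, hardness, privacy level and error probability. When the number of arms is also prescribed, the bounds match outside one explicitly described regime.

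## 1 Introduction

In best arm identification, a decision maker samples the arms of a bandit and then names the arm it believes to have the largest mean. In the *fixed-budget* regime (Audibert et al., 2010; Karnin et al., 2013), the number of samples $T$ is given in advance, and a policy is judged by its probability of naming a wrong arm.

**Motivation:** Rewards often record the responses of individuals, and both the sampled arms and the recommendation can leak them. Differential privacy (Dwork et al., 2006) limits this leakage. Without privacy, a $d$-dimensional linear bandit admits an error exponent of the same order as the classical guarantee for its $d$ best arms (Yang and Tan, 2022). The known private guarantee involves $d^2$ arms. We ask whether this loss is necessary, and how large the budget must be before the error starts to decay.

**Problem Setup:** Each of $K$ arms has a known feature vector in $\mathbb R^d$, and its mean is an unknown linear function of that vector. Rewards lie in $[0,1]$. The sequence of pulled arms and the recommendation must jointly be $\varepsilon$-DP. This is the model of Chen et al. (2024), recalled in Section 2.

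**Overview of Prior Works:** Let $\Delta_{(i)}$ be the gap of the $i$-th best arm. Chen et al. (2024, Theorem 4.2) show that, for sufficiently large $T$, their policy DP-BAI errs with probability at most

$$
\exp\Big(-\frac{T'}{65MH}\Big),\qquad H=\max_{2\le i\le d^2\wedge K}\frac{i}{\Delta_{(i)}^2}+\max_{2\le i\le d^2\wedge K}\frac{i}{\varepsilon\Delta_{(i)}},\tag{1}
$$

where $T'\le T$ and $M=\Theta(\log d)$. Their lower bound excludes smaller powers of $\log d$ and of the two hardness terms. It uses instances with $K=d$, so it does not address the range $d^2\wedge K$.

The sharper private results that we know concern unstructured arms. Azize et al. (2023) and Jourdan and Azize (2025) treat fixed confidence. Chen et al. (2026) obtain a fixed-budget exponent for Bernoulli arms, but it governs the error conditional on the history and, as they note, does not give the same unconditional rate. To our knowledge, (1) is still the best unconditional bound for private linear BAI. For regret minimisation, Hanna et al. (2022) add Laplace noise to the reward sums of a small core set of arms, an idea that we also use.

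Without privacy, Carpentier and Locatelli (2016) show that a logarithmic factor in the exponent is necessary. Yang and Tan (2022) introduce the hardness based on the $d$ best arms; their bound has a prefactor linear in $K/d$. Maiti et al. (2026) study the search for a $\gamma$-optimal arm. At constant confidence they give upper bounds of order $d\min\{d,\log K\}/\gamma^2$. Their lower bounds for adaptive policies match this for the ball and the cube, and up to a logarithm for other structured sets.

**Our Contributions:** First, we replace $d^2\wedge K$ by $d$ in both terms of (1), and "sufficiently large $T$" by an explicit threshold that stays bounded as $K\to\infty$ (Theorem 4.2). The policy is assembled from known parts: volumetric spanners (Hazan et al., 2014; Bhaskara et al., 2023), the Laplace mechanism, a first phase that keeps $O(d)$ arms (Yang and Tan, 2022), and Sequential Halving (Karnin et al., 2013).

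Second, we prove a lower bound for every dimension and privacy level (Theorem 4.4). Over arm sets of arbitrary size, it shows that the exponent and the threshold in Theorem 4.2 are optimal up to constants, and that the prefactor cannot be replaced by a constant. Precisely, the budget needed for error $\delta$ at hardness $h=d(\gamma^{-2}+(\varepsilon\gamma)^{-1})$ is

$$
\Theta\Big(h\log d\,\log\frac{\log d}{\delta}+\frac{d^2}{\gamma^2}+\frac{d^{3/2}}{\varepsilon\gamma}\Big).\tag{2}
$$

## 2 Notations and Preliminaries

Arm $i\in[K]$ has a known feature vector $\mathbf a_i\in\mathbb R^d$. Its rewards are i.i.d., lie in $[0,1]$, are independent of those of other arms, and have mean $\mu_i=\mathbf a_i^\top\boldsymbol\theta^*$. An *instance* $v$ consists of the features and the reward distributions, and is assumed to have a unique best arm $i^*$. The gaps $\Delta_i=\mu_{i^*}-\mu_i$, in increasing order, are $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$.

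We assume $K\ge d\ge2$; if $K<d$, the features can be rewritten in $\mathbb R^K$. Norms are Euclidean, and $\|y\|_V^2=y^\top Vy$. Throughout,

$$
L=\lceil\log_2d\rceil,\qquad k=\min\{d,\ln K\},\qquad \phi(x)=\frac1{x^2}+\frac1{\varepsilon x}.
$$

**The Fixed-Budget Regime:** At each time $t\le T$, a policy chooses an arm $A_t$ using past arms, past rewards and its own randomness. It then recommends an arm $\hat I_T$. We write $N_i$ for the total number of pulls of arm $i$.

**The $\varepsilon$-Differential Privacy Constraint:** A policy can be run on any table $\mathbf x\in[0,1]^{K\times T}$, with the $n$-th pull of arm $i$ returning $x_{i,n}$.

**Definition 2.1.** A policy is *$\varepsilon$-DP* if changing one entry of the table multiplies the probability of any event concerning $(A_1,\dots,A_T,\hat I_T)$ by at most $e^\varepsilon$.

## 3 Our Methodology

DP-BAI estimates all means from $d$ arms of maximum determinant. Each of the $d$ coefficients of an arm in this basis is at most $1$ in absolute value, so the variance of an estimate can be inflated by a factor $d$. Using $2d$ arms removes this inflation for the sampling noise and the privacy noise alike.

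**The Spanner Collection:** The following is a version of the local-search result of Bhaskara et al. (2023). Appendix B includes a proof for completeness.

**Lemma 3.1.** In $O(Kd^4\log d)$ arithmetic operations one can find arms $b_1,\dots,b_{2d}$, not necessarily distinct, and vectors $\alpha_1,\dots,\alpha_K\in\mathbb R^{2d}$ such that

$$
\mathbf a_i=\sum_{j=1}^{2d}\alpha_{i,j}\mathbf a_{b_j}\quad\text{and}\quad\|\alpha_i\|\le1\qquad\text{for all }i\in[K].
$$

### 3.1 The DP-SPAN Policy

**Policy-Specific Notations:** A *reading of length $n$* of an arm is the average of $n$ new rewards of that arm plus $\xi/(n\varepsilon)$. Here $\xi$ is an independent standard Laplace variable, with density $e^{-|z|}/2$.

**Initialisation:** Set $s_1=d$ and $s_{p+1}=\lceil s_p/2\rceil$, so that $s_L=2$ and $s_{L+1}=1$. Set

$$
n_0=\Big\lfloor\frac T{4d}\Big\rfloor,\qquad n_p=\Big\lfloor\frac T{2Ls_p}\Big\rfloor\quad(1\le p\le L).
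$$

**Policy Description:** If $T<4Ld$, the policy always pulls arm $1$ and recommends it. Otherwise it runs Algorithm 1, breaking ties by index. Phase $0$ uses at most $T/2$ pulls, and so do the other phases together.

> **Algorithm 1: DP-SPAN**
>
> 1. Compute $(b_j)$ and $(\alpha_i)$ as in Lemma 3.1.
> 2. *Phase $0$.* For each $j\in[2d]$, take a reading $Y_j$ of length $n_0$ of arm $b_j$. Let $\mathcal A_1$ consist of the $d$ arms with the largest values of $\langle\alpha_i,Y\rangle$.
> 3. *Phases $p=1,\dots,L$.* Take a reading of length $n_p$ of each arm in $\mathcal A_p$. Let $\mathcal A_{p+1}$ consist of the $s_{p+1}$ arms with the largest readings.
> 4. Spend any remaining pulls on arm $1$, ignoring their rewards. Recommend the arm in $\mathcal A_{L+1}$.

**Remark 1.** The policy needs no knowledge of the gaps. Its guarantee is also independent of the scale of the features, unlike that of the design-based policy DP-OD examined by Chen et al. (2024).

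## 4 Theoretical Results

We begin with privacy, which is proved in Appendix B.

**Proposition 4.1.** DP-SPAN is $\varepsilon$-DP for every $\varepsilon>0$ and every $T$.

### 4.1 The Hardness Parameter

Define

$$
H_{\rm lin}(v)=\max_{2\le i\le d}i\,\phi(\Delta_{(i)}),\qquad
\Gamma(x)=\frac{dk}{x^2}+\frac{d\sqrt{k\ln(ed/k)}}{\varepsilon x}.
$$

Every instance satisfies $d\le H_{\rm lin}\le H$. The function $\Gamma$ is nondecreasing in $K$ and never exceeds $d^2/x^2+d^{3/2}/(\varepsilon x)$.

### 4.2 Upper Bound on the Error Probability of DP-SPAN

**Theorem 4.2.** For every instance and every budget $T$, DP-SPAN satisfies

$$
\mathbb P(\hat I_T\ne i^*)\le 3K\exp\Big(-\frac T{16H_{\rm lin}}\Big)+7L\exp\Big(-\frac T{32LH_{\rm lin}}\Big).\tag{3}
$$

If $T\ge83\,\Gamma(\Delta_{(d)})$, then

$$
\mathbb P(\hat I_T\ne i^*)\le13L\exp\Big(-\frac T{32LH_{\rm lin}}\Big).\tag{4}
$$

The proof is in Appendix C. For $d\ge4$, the parameter $M$ in (1) is at least $L-1$, so $32L<65M$. Our exponent is then strictly larger than that of (1) on every instance. If $K\ge d^2$ and the $d^2-1$ smallest positive gaps are of the same order, then $H=\Theta(dH_{\rm lin})$, and the exponent gains a factor of order $d$ at every privacy level.

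### 4.3 Lower Bound on the Error Probability

**A Change of Measure for Prefixes:** Write $A_{T+1}=\hat I_T$. A *prefix* is a sequence of arms $\omega=(i_1,\dots,i_{t+1})$ with $0\le t\le T$. A set of prefixes is *prefix-free* if none of its members extends another.

Fix a policy. For any $\mu\in[\frac14,\frac34]^K$, linear in the features or not, let $p_\mu(\omega)$ be the probability that the output begins with $\omega$ when the arms are Bernoulli with means $\mu$. Prefixes of probability zero are the same for all such $\mu$, and we omit them from all sums. Given $\mu$ and $\mu'$, let

$$
D_1(\omega)=\sum_{s=1}^t|\mu_{i_s}-\mu'_{i_s}|,\qquad D_2(\omega)=\sum_{s=1}^t(\mu_{i_s}-\mu'_{i_s})^2 .
$$

The last arm of $\omega$ is not counted, because its reward has not been observed.

**Lemma 4.3.** Let the policy be $\varepsilon$-DP, and let $\mu,\mu'\in[\frac14,\frac34]^K$.

(a) Every prefix satisfies $p_\mu(\omega)\le e^{(e^\varepsilon-1)D_1(\omega)}p_{\mu'}(\omega)$.

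(b) Every prefix-free set $\Omega$ satisfies $\displaystyle\sum_{\omega\in\Omega}\frac{p_\mu(\omega)^2}{p_{\mu'}(\omega)}e^{-6D_2(\omega)}\le1$.

Part (a) is a pathwise relative of Lemma 6.1 of Karwa and Vadhan (2017) and of the early-stopping argument of Chen et al. (2024). It lets all the arms change at once, which we need in the linear setting.

**The Minimax Budget:** Given $\gamma>0$, put $h=d\phi(\gamma)$. Let $\mathcal P$ be the class of instances in $\mathbb R^d$ that have between $d$ and $K$ arms and satisfy $H_{\rm lin}\le h$. We allow $K=\infty$, meaning finite arm sets of any size, in which case $k=d$. Let $T^*$ be the least budget at which some $\varepsilon$-DP policy has error at most $\delta$ throughout $\mathcal P$. The policy may depend on the features and on $d,K,h,\varepsilon,\delta$.

**Theorem 4.4 (Lower Bound).** There is a universal constant $c>0$ such that, for all $K\ge d\ge2$, $\varepsilon>0$, $\gamma\in(0,\frac18]$ and $\delta\in(0,\frac1{100}]$,

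$$
T^*\ge c\,\Psi,\qquad\text{where}\quad\Psi=hL\ln\frac L\delta+\frac{dk}{\gamma^2}+\frac{k\sqrt d}{\varepsilon\gamma}.
$$

In particular, the worst-case error on $\mathcal P$ of any $\varepsilon$-DP policy with budget $T$ is at least $\min\{\frac1{100},Le^{-T/(cLh)}\}$.

**Corollary 4.5.** In the setting of Theorem 4.4, $T^*=\Theta(\Psi)$ with universal constants whenever at least one of the following holds:

$$
\text{(i) }K\ge e^d,\qquad\text{(ii) }k\le L\ln^2(L/\delta),\qquad\text{(iii) }\varepsilon\ge\gamma .
$$

In all cases, $T^*=O(d^{1/4}\Psi)$.

These three results are proved in Appendix D. Case (i) gives (2). Case (ii) includes every $K\le d^{30}$, and every $K$ once $\delta\le e^{-\sqrt d}$.

**Remark 2.** These are minimax statements, and we do not claim optimality on each individual instance. When (i)–(iii) all fail, our bounds on the additive privacy term need not match.

## 5 Conclusions and Future Work

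Privacy does not force the hardness of linear BAI to depend on more than the $d$ best arms. For large arm sets it does impose an additive cost of order $d^{3/2}/(\varepsilon\gamma)$, and DP-SPAN attains the resulting minimax budget (2).

One question remains when the number of arms is prescribed. For $K$ between polynomial and exponential in $d$, and $\varepsilon<\gamma$, our lower and upper bounds have additive privacy terms $k\sqrt d/(\varepsilon\gamma)$ and $d\sqrt{k\ln(ed/k)}/(\varepsilon\gamma)$. We do not know whether an adaptive version of phase $0$ can close this gap.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- J.-Y. Audibert, S. Bubeck and R. Munos (2010). Best arm identification in multi-armed bandits. *COLT*.
- A. Azize, M. Jourdan, A. Al Marjani and D. Basu (2023). On the complexity of differentially private best-arm identification with fixed confidence. arXiv:2309.02202.
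- A. Bhaskara, S. Mahabadi and A. Vakilian (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- S. Bobkov and M. Ledoux (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.
- A. Carpentier and A. Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. arXiv:1605.09004.
- K. Chen, J. Bian, Y. Wu and V. Y. F. Tan (2026). Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600.
- L. Chen, J. Li and M. Qiao (2017). Towards instance optimal bounds for best arm identification. *COLT*; arXiv:1608.06031.
- Z. Chen, P. N. Karthik, Y. M. Chee and V. Y. F. Tan (2024). Fixed-budget differentially private best arm identification. arXiv:2401.09073.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
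- R. H. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- O. A. Hanna, A. M. Girgis, C. Fragouli and S. Diggavi (2022). Differentially private stochastic linear bandits: (almost) for free. arXiv:2207.03445.
- E. Hazan, Z. Karnin and R. Meka (2014). Volumetric spanners: an efficient exploration basis for learning. *COLT*; arXiv:1312.6214.
- D. Hsu, S. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- M. Jourdan and A. Azize (2025). Optimal best arm identification under differential privacy. arXiv:2510.17348.
- Z. Karnin, T. Koren and O. Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- V. Karwa and S. Vadhan (2017). Finite sample differentially private confidence intervals. arXiv:1711.03908.
- A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
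- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- J. Yang and V. Y. F. Tan (2022). Minimax optimal fixed-budget best arm identification in linear bandits. *NeurIPS*; arXiv:2105.13017.

# Supplementary Material

## A Useful Facts

**Lemma A.1** (see Hsu et al., 2012). Suppose a random vector $U$ satisfies $\mathbb Ee^{\langle w,U\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. If $0\preceq2\sigma^2Q\prec I$, then $\mathbb Ee^{U^\top QU}\le\det(I-2\sigma^2Q)^{-1/2}$.

*Proof.* For an independent standard Gaussian vector $g$, we have $e^{U^\top QU}=\mathbb E_ge^{\langle(2Q)^{1/2}g,U\rangle}$. Integrating over $U$ first gives the bound $\mathbb E_ge^{\sigma^2g^\top Qg}=\det(I-2\sigma^2Q)^{-1/2}$. ∎

**Lemma A.2** (see Bobkov and Ledoux, 1997). Let $\xi$ have independent standard Laplace coordinates, and let $G$ be a $1$-Lipschitz function of $\xi$. Then $\mathbb Ee^{tG}\le(1-t^2)^{-2}e^{t\mathbb EG}$ for $0\le t<1$.

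*Proof.* We use the Poincaré inequality $\operatorname{Var}f(\xi)\le4\mathbb E\|\nabla f(\xi)\|^2$ from that paper. Suppose that $G$ is bounded, and let $\psi(t)=\mathbb Ee^{tG}$. Taking $f=e^{tG/2}$ gives $\psi(t)\le(1-t^2)^{-1}\psi(t/2)^2$. Iterating,

$$
\psi(t)\le e^{t\mathbb EG}\prod_{j\ge0}(1-t^24^{-j})^{-2^j}.
$$

Since $(1-t^24^{-j})^{4^j}\ge1-t^2$, the product is at most $(1-t^2)^{-2}$. Truncation and Fatou's lemma give the general case. ∎

**Lemma A.3** (Vershynin, 2018, Theorem 8.3.23). Let $P_J$ be the empirical distribution of $J$ independent samples from $P$. For a class $\mathcal S$ of sets with VC dimension at most $\nu$, where $\nu\ge1$,

$$
\mathbb E\sup_{S\in\mathcal S}|P_J(S)-P(S)|\le C_0\sqrt{\nu/J},
$$

with $C_0$ a universal constant.

## B Proofs of Lemma 3.1 and Proposition 4.1

*Proof of Lemma 3.1.* Work in the span of the features, of dimension $r\le d$, and write $V=\sum_{j=1}^{2d}\mathbf a_{b_j}\mathbf a_{b_j}^\top$. Choose $b_1,\dots,b_r$ greedily, with $\mathbf a_{b_j}$ at maximal distance $\rho_j$ from the span of its predecessors. Choose the other entries arbitrarily. Then $\det V\ge\prod_j\rho_j^2>0$. While replacing one entry by some arm multiplies $\det V$ by more than $1+\frac1{2d}$, make that replacement.

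In the Gram–Schmidt basis of the greedy vectors, the $j$-th coordinate of every feature has absolute value at most $\rho_j$. Hadamard's inequality therefore gives $\det V\le(2d)^r\prod_j\rho_j^2$ at all times. So there are $O(d^2\log d)$ replacements.

Put $\tau_i=\mathbf a_i^\top V^{-1}\mathbf a_i$ and $\alpha_{i,j}=\mathbf a_{b_j}^\top V^{-1}\mathbf a_i$. These cost $O(Kd^2)$ operations per replacement, and

$$
\sum_j\alpha_{i,j}\mathbf a_{b_j}=\mathbf a_i,\qquad\|\alpha_i\|^2=\tau_i,\qquad\sum_j\tau_{b_j}=r.
$$

By the matrix determinant lemma, replacing $b_j$ by $i$ multiplies $\det V$ by $(1-\tau_{b_j})(1+\tau_i)+\alpha_{i,j}^2$. At termination, summing over $j$ gives $(2d-r)(1+\tau_i)+\tau_i\le2d+1$. Hence $\tau_i\le(r+1)/(2d-r+1)\le1$. ∎

*Proof of Proposition 4.1.* If $T<4Ld$, the output is constant. Otherwise it is a function of the sequence of readings, whose number and lengths $n^{(j)}$ are fixed in advance.

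Fix a value $y$ of this sequence. The table cells used by the $j$-th reading are determined by $y_1,\dots,y_{j-1}$, and different readings use disjoint cells. If $\bar x_j$ is the average of those cells, the density of the readings at $y$ is

$$
\prod_j\frac{n^{(j)}\varepsilon}2\exp\big(-n^{(j)}\varepsilon|y_j-\bar x_j|\big).
$$

Changing one cell changes at most one $\bar x_j$, by at most $1/n^{(j)}$. The density thus changes by a factor of at most $e^\varepsilon$. Integrating over $y$ proves the claim. ∎

## C Proof of Theorem 4.2

Conditionally on the past, the errors of the readings in a phase with reading length $n$ form a vector

$$
Z=S+\frac{\xi}{n\varepsilon}.
$$

All coordinates of $S$ and $\xi$ are independent, and the $\xi_j$ are standard Laplace. By Hoeffding's lemma, $\mathbb Ee^{\langle w,S\rangle}\le e^{\|w\|^2/(8n)}$ for all $w$.

Given $x>0$, set $\kappa=x\varepsilon/(x+\varepsilon)$ and $\lambda=n\kappa/3$. Then $\kappa\le\min\{x,\varepsilon\}$ and $\kappa x=1/\phi(x)$.

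**Lemma C.1.** If $\|w\|\le2$, then $\mathbb P(\langle w,Z\rangle\ge x)\le2e^{-n/(4\phi(x))}$.

*Proof.* We have $\mathbb Ee^{\lambda\langle w,S\rangle}\le e^{n\kappa^2/18}\le e^{n\kappa x/18}$. Also,

$$
\mathbb Ee^{\lambda\langle w,\xi\rangle/(n\varepsilon)}=\prod_j\Big(1-\frac{\kappa^2w_j^2}{9\varepsilon^2}\Big)^{-1}\le\Big(1-\frac49\Big)^{-1}<2 .
$$

Markov's inequality gives the bound $2e^{-n\kappa x(1/3-1/18)}\le2e^{-n\kappa x/4}$. ∎

The next lemma replaces the union bound over the $K$ arms.

**Lemma C.2.** If $Z\in\mathbb R^{2d}$ and $w_1,\dots,w_K$ have norm at most $2$, then

$$
\mathbb P\Big(\max_i\langle w_i,Z\rangle\ge x\Big)\le4.6\exp\Big(-\frac1{\phi(x)}\Big[\frac{2n}9-\frac{2\Gamma(x)}d\Big]\Big).
$$

*Proof.* Let $F=\max_i|\langle w_i,S\rangle|$ and $G=\max_i\langle w_i/2,\xi\rangle$. These are independent, and $\max_i\langle w_i,Z\rangle\le F+2G/(n\varepsilon)$.

*Sampling noise.* Apply Lemma A.1 with $\sigma^2=1/(4n)$, first to $Q=nI$ and then to each $Q=nw_iw_i^\top/4$. This gives

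$$
\mathbb Ee^{nF^2/4}\le\min\{2^d,\sqrt2K\}\le\sqrt2\,e^k .
$$

With $q=\kappa/x\le1$, we have $\lambda F\le qnF^2/4+\lambda^2/(qn)$. By Jensen's inequality,

$$
\mathbb Ee^{\lambda F}\le\sqrt2\exp\Big(\frac{\kappa k}x+\frac{n\kappa x}9\Big).\tag{5}
$$

*Privacy noise.* A standard Laplace variable is a centred Gaussian with random variance $2W$, where $W$ is standard exponential. Put $\rho=\ln(d/k)\ge0$. We may therefore write $\xi=\xi'+\xi''$, where

$$
\xi_j'=\sqrt{2\min\{W_j,\rho\}}\,g_j,\qquad\xi_j''=\sqrt{2(W_j-\rho)_+}\,g_j',
$$

and the exponentials $W_j$ and standard Gaussians $g_j,g_j'$ are all independent.

Given $(W_j)$, each $\langle w_i/2,\xi'\rangle$ is a centred Gaussian with variance at most $2\rho$. Their expected maximum is at most $2\sqrt{\rho\ln K}$. This equals $2\sqrt{\rho k}$, since either $k=\ln K$ or $\rho=0$. Moreover, $\mathbb E\|\xi''\|^2=4de^{-\rho}=4k$. Hence

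$$
\mathbb EG\le2\sqrt k\,(\sqrt\rho+1)\le3\sqrt{k\ln(ed/k)} .
$$

Lemma A.2 with $t=2\kappa/(3\varepsilon)\le2/3$ now gives

$$
\mathbb Ee^{2\lambda G/(n\varepsilon)}\le3.24\exp\Big(\frac{2\kappa}\varepsilon\sqrt{k\ln(ed/k)}\Big).\tag{6}
$$

By Markov's inequality, the probability in the lemma is at most $e^{-n\kappa x/3}$ times the product of (5) and (6). That quantity is at most

$$
4.6\exp\Big(\kappa x\Big[\frac k{x^2}+\frac{2\sqrt{k\ln(ed/k)}}{\varepsilon x}-\frac{2n}9\Big]\Big),
$$

which implies the claim. ∎

*Proof of Theorem 4.2.* If $T<4Ld$, both bounds exceed $1$, because $H_{\rm lin}\ge d$. So assume $T\ge4Ld$.

*Phase $0$.* Let $x=\Delta_{(d)}$, so that $1\le\phi(x)\le H_{\rm lin}/d$. Let $w_i=\alpha_i-\alpha_{i^*}$. By Lemma 3.1, $\|w_i\|\le2$ and $\langle\alpha_i,Y\rangle=\mu_i+\langle\alpha_i,Z\rangle$.

If $i^*\notin\mathcal A_1$, then $d$ other arms have estimates at least as large as that of $i^*$. One of them has gap at least $x$, so $\max_i\langle w_i,Z\rangle\ge x$. Since $n_0\ge T/(4d)-1$, Lemma C.1 gives

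$$
\mathbb P(i^*\notin\mathcal A_1)\le2e^{1/4}Ke^{-T/(16d\phi(x))}\le3Ke^{-T/(16H_{\rm lin})}.\tag{7}
$$

If $T\ge83\Gamma(x)$, then $T/18-2\Gamma(x)\ge T/32$, and Lemma C.2 gives

$$
\mathbb P(i^*\notin\mathcal A_1)\le4.6\,e^{2/9}\exp\Big(-\frac{T/18-2\Gamma(x)}{d\phi(x)}\Big)\le6e^{-T/(32H_{\rm lin})}.\tag{8}
$$

*Phase $p\ge1$.* We use the counting argument of Karnin et al. (2013). Condition on the past, and suppose that $i^*\in\mathcal A_p$. Put $s=s_p$ and $j=\lceil s/4\rceil+1$, so that $2\le j\le s\le d$. Rank the active arms by decreasing mean, and call those of rank at least $j$ *poor*. There are at most $3s/4$ poor arms. Each has gap at least $\Delta_{(j)}$, and $\phi(\Delta_{(j)})\le4H_{\rm lin}/s$.

By Lemma C.1, the reading of a given poor arm is at least that of $i^*$ with probability at most $2e^{-n_ps/(16H_{\rm lin})}$. If $i^*$ is eliminated, this happens for at least $\lceil s/2\rceil-(j-2)>s/4$ poor arms. Since $n_ps\ge T/(2L)-H_{\rm lin}$, Markov's inequality bounds the elimination probability by

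$$
6e^{-n_ps/(16H_{\rm lin})}\le7e^{-T/(32LH_{\rm lin})} .
$$

Sum over the $L$ phases. Adding (7) gives (3), and adding (8) gives (4). ∎

## D Proof of Theorem 4.4

*Proof of Lemma 4.3.* (a) Fix $\omega=(i_1,\dots,i_{t+1})$. On any table, the probability of $\omega$ depends only on the $t$ distinct cells read along $\omega$. Call this probability $f(x)$ when those cells contain $x\in\{0,1\}^t$. Then $p_\mu(\omega)=\Phi(\mu_{i_1},\dots,\mu_{i_t})$, where

$$
\Phi(u)=\sum_xf(x)\prod_{s=1}^tu_s^{x_s}(1-u_s)^{1-x_s}.
$$

By privacy, flipping one bit changes $f$ by a factor of at most $e^\varepsilon$. We may assume that $f$ is not identically zero, so it is everywhere positive.

As a function of $u_s$, we have $\Phi=u_s\Phi_1+(1-u_s)\Phi_0$ with $\Phi_1/\Phi_0\in[e^{-\varepsilon},e^\varepsilon]$. Thus

$$
|\partial_s\ln\Phi|\le\frac{|\Phi_1-\Phi_0|}{\min\{\Phi_0,\Phi_1\}}\le e^\varepsilon-1.
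$$

Integrating one coordinate at a time proves (a).

(b) Let $X_s$ be the reward at time $s$. Let $\Lambda_t$ be the product, over $s\le t$, of the ratios of the probabilities of $X_s$ under $\mathrm{Ber}(\mu_{A_s})$ and $\mathrm{Ber}(\mu'_{A_s})$. Under $\mu$, the $s$-th factor has conditional mean

$$
1+\frac{(\mu_{A_s}-\mu'_{A_s})^2}{\mu'_{A_s}(1-\mu'_{A_s})}\le e^{6(\mu_{A_s}-\mu'_{A_s})^2}.
$$

So $\Lambda_te^{-6D_2(A_1,\dots,A_{t+1})}$ is a nonnegative supermartingale for the filtration $\sigma(A_1,X_1,\dots,A_t,X_t,A_{t+1})$, with initial value $1$. Stop it when the prefix enters $\Omega$, or at time $T$. Writing $p_\mu(\omega,x)$ for the joint probability of a prefix and its rewards, we obtain

$$
\sum_{\omega\in\Omega}e^{-6D_2(\omega)}\sum_x\frac{p_\mu(\omega,x)^2}{p_{\mu'}(\omega,x)}\le1 .
$$

By Cauchy–Schwarz, the inner sum is at least $p_\mu(\omega)^2/p_{\mu'}(\omega)$. ∎

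**Corollary D.1.** Suppose that $\mu,\mu'\in[\frac14,\frac34]^K$ differ only at arm $i$, by at most $2x$, where $0<x\le1$. For an $\varepsilon$-DP policy and any output event $F\subseteq\{N_i\le n\}$,

$$
\mathbb P_\mu(F)^2\le e^{48n/\phi(x)}\,\mathbb P_{\mu'}(F).
$$

*Proof.* Lemma 4.3(b) and Cauchy–Schwarz give the inequality with exponent $24nx^2$. If $\varepsilon\le x$, then $e^\varepsilon-1\le2\varepsilon$, and Lemma 4.3(a) gives it with exponent $4n\varepsilon x$. Finally, $\min\{x^2,\varepsilon x\}\le2/\phi(x)$. ∎

For the next two lemmas, take parameters as in Theorem 4.4, and fix an $\varepsilon$-DP policy with budget $T$ and error at most $\delta$ on $\mathcal P$.

The first lemma adds up error probabilities over different ranges of the number of pulls. This device goes back to Farrell (1964), and it underlies the non-private gap-entropy lower bound of Chen et al. (2017).

**Lemma D.2.** $T\ge c_1hL\ln(L/\delta)$ for a universal constant $c_1>0$.

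*Proof.* **Step 1: A random instance.** Let $R=\lfloor\log_2d\rfloor$. For $0\le r<R$, put $j_r=d2^{-r}\ge2$, and define $x_r\le\gamma$ by $j_r\phi(x_r)=h$.

Use $d$ Bernoulli arms with the standard basis as features. Arm $1$ has mean $\frac12$. Each other arm independently receives a *level* $r$, and then has mean $\frac12-x_r$. Level $r\ge1$ has probability $q_r=2^{-r}/100$, and level $0$ has the remaining probability $q_0\ge1/100$.

Fix $i\ge2$, and let $C_r$ count the arms other than $1$ and $i$ whose level is at least $r$. Call the levels of these arms *safe* if $C_r\le j_r-2$ for all $1\le r<R$. In that case, whatever the level of arm $i$, every arm of level $r$ has rank at most $j_r$. The instance then belongs to $\mathcal P$.

For $r\ge1$, the mean and variance of $C_r$ are at most $j_r/50$. Since $C_r$ is an integer and $j_r\ge2$, the event $C_r>j_r-2$ implies $C_r\ge j_r/3$. By Chebyshev's inequality, it has probability at most $1/(4j_r)$. As $\sum_r1/j_r\le1$, the levels are safe with probability at least $3/4$.

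**Step 2: The cost of one arm.** Fix safe levels, and let $\mathbb P_r$ denote the law when arm $i$ has level $r$. Let $\mathbb P'$ denote the law when arm $i$ has mean $\frac12+x_{R-1}$. The ordered gaps under $\mathbb P'$ are at least those under $\mathbb P_{R-1}$, so this instance is also in $\mathcal P$. For $E=\{\hat I_T=1\}$, it follows that $\mathbb P_r(E)\ge0.99$ and $\mathbb P'(E)\le\delta$.

Put

$$
t_r=\frac{\phi(x_r)}{48}=\frac{2^rh}{48d},\qquad\ell=\frac1R\sum_{r=0}^{R-1}\frac{\mathbb E_rN_i}{t_r},\qquad F_r=E\cap\{t_r<N_i\le8\ell t_r\}.
$$

At least $R/2$ levels satisfy $\mathbb E_rN_i\le2\ell t_r$. For such a level, $\mathbb P_r(N_i>8\ell t_r)\le\frac14$ by Markov's inequality. Corollary D.1 gives

$$
\mathbb P_r(E\cap\{N_i\le t_r\})\le\sqrt{e\delta}<0.17.
$$

Hence $\mathbb P_r(F_r)\ge\frac12$, and in particular $8\ell>1$. A second application of Corollary D.1 gives $\mathbb P'(F_r)\ge e^{-8\ell}/4$.

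Because $t_r$ doubles with $r$, an output lies in at most $1+\log_2(8\ell)\le e^{8\ell}$ of the events $F_r\subseteq E$. Therefore

$$
\frac R8e^{-8\ell}\le\sum_r\mathbb P'(F_r)\le\delta e^{8\ell}.
$$

Since $R/\delta\ge64$, this yields $\ell\ge\frac1{16}\ln\frac R{8\delta}\ge\frac1{32}\ln\frac R\delta$.

**Step 3: Summing over arms.** We have $q_rt_r\ge h/(4800d)$ for every $r$. Averaging over the random instance,

$$
T\ge\sum_{i=2}^d\mathbb EN_i\ge(d-1)\cdot\frac34\cdot\frac h{4800d}\cdot\frac R{32}\ln\frac R\delta .
$$

The lemma follows from $R\ge L/2$ and $\ln(R/\delta)\ge\frac12\ln(L/\delta)$. ∎

The second lemma uses a random code as the arm set. We compare each instance with a Gaussian mixture of environments, using the integral from the method of mixtures (see Abbasi-Yadkori et al., 2011). To handle adaptivity, we stop the comparison just before the pulls concentrate on the direction of the true parameter.

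**Lemma D.3.** There are universal constants $C_1,c_2>0$ such that, if $k\ge C_1\ln(2d)$, then

$$
T\ge c_2\,k\Big(\frac d{\gamma^2}+\frac{\sqrt d}{\varepsilon\gamma}\Big).
$$

*Proof.* Let $m=d-1$ and $J=\lfloor e^{k/32}\rfloor\le K$. Recalling that $d\ge k$, choose $C_1$ so large that

$$
m\ge3,\qquad J\ge d,\qquad\frac1J+\frac{3C_0d}{\sqrt J}\le J^{-1/4},\qquad\frac{\ln J}8-1\ge\frac k{512}.\tag{9}
$$

Set

$$
\beta=\min\{24\gamma^2,\ 2\varepsilon\gamma\sqrt m\},\qquad\eta=\frac{\beta T}m,\qquad u=\frac{\ln J}8 .
$$

We will show that $\eta$ is at least a constant multiple of $k$.

**Step 1: The arms.** Draw $z_1,\dots,z_J$ independently from the uniform distribution $P$ on $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, some pair $i\ne j$ has $\langle z_i,z_j\rangle>\frac12$ with probability at most $\frac12J^2e^{-m/8}\le\frac12$.

The sets $\{z:z^\top Qz>u\}$ are positivity sets of functions from a vector space of dimension at most $m^2+1\le d^2$. Their VC dimension is therefore at most $d^2$. By Lemma A.3 and Markov's inequality, with probability at least $\frac23$,

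$$
\frac1J\#\{i:z_i^\top Qz_i>u\}\le P(z^\top Qz>u)+\frac{3C_0d}{\sqrt J}\quad\text{for all matrices }Q.\tag{10}
$$

Fix a realisation satisfying both (10) and $\langle z_i,z_j\rangle\le\frac12$ for all $i\ne j$. Use $J$ arms with features $\mathbf a_j=(1,z_j)$.

For $y\in\mathbb R^m$, let $p_y$ denote the prefix probabilities for Bernoulli arms with means

$$
\mu_j(y)=\tfrac12+2\gamma\operatorname{clip}\langle z_j,y\rangle\in[\tfrac14,\tfrac34],
$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$. For $y=z_i$, this is the linear instance with $\boldsymbol\theta^*=(\frac12,2\gamma z_i)$. Its best arm is $i$ and all other gaps are at least $\gamma$, so it belongs to $\mathcal P$.

**Step 2: Comparison with one environment.** For $\omega=(i_1,\dots,i_{t+1})$, let $V(\omega)=\sum_{s\le t}z_{i_s}z_{i_s}^\top$, whose trace is $t\le T$. We claim that every $i$, every $y$ and every prefix-free $\Omega$ satisfy

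$$
\sum_{\omega\in\Omega}\frac{p_{z_i}(\omega)^2}{p_y(\omega)}e^{-\beta\|y-z_i\|^2_{V(\omega)}}\le e^\eta.\tag{11}
$$

Note that $|\mu_j(y)-\mu_j(z_i)|\le2\gamma|\langle z_j,y-z_i\rangle|$. If $\beta=24\gamma^2$, then (11) follows from Lemma 4.3(b).

Otherwise $\varepsilon<12\gamma/\sqrt m<1$, so $e^\varepsilon-1\le2\varepsilon$. Using $2|a|\le m^{-1/2}+m^{1/2}a^2$, we get

$$
(e^\varepsilon-1)D_1(\omega)\le4\varepsilon\gamma\sum_{s\le t}|\langle z_{i_s},y-z_i\rangle|\le\eta+\beta\|y-z_i\|_{V(\omega)}^2 .
$$

Then (11) follows from Lemma 4.3(a) and $\sum_{\omega\in\Omega}p_{z_i}(\omega)\le1$.

**Step 3: Comparison with a mixture.** Let $y\sim\mathcal N(0,\frac8mI)$ and $\bar p(\omega)=\mathbb E_yp_y(\omega)$. Write $\bar{\mathbb P}$ for the corresponding law of the output. With $V=V(\omega)$, define

$$
Q(\omega)=\beta V\Big(I+\frac{8\beta}mV\Big)^{-1}.
$$

Evaluating the Gaussian integral in an eigenbasis of $V$ gives

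$$
\Big(\mathbb E_ye^{-\frac\beta2\|y-z_i\|_V^2}\Big)^2=\frac{e^{-z_i^\top Q(\omega)z_i}}{\det(I+\frac{8\beta}mV)}\ge e^{-8\eta-z_i^\top Q(\omega)z_i}.
$$

By Cauchy–Schwarz, the left side is at most $\bar p(\omega)\,\mathbb E_y\big[e^{-\beta\|y-z_i\|_V^2}/p_y(\omega)\big]$. Averaging (11) over $y$ therefore yields

$$
\sum_{\omega\in\Omega}\frac{p_{z_i}(\omega)^2}{\bar p(\omega)}e^{-z_i^\top Q(\omega)z_i}\le e^{9\eta}.\tag{12}
$$

Every $Q=Q(\omega)$ satisfies $0\preceq Q\preceq\frac m8I$ and $\operatorname{tr}Q\le\beta T$. Apply Lemma A.1 to $z\sim P$ and the matrix $2Q$, with $\sigma^2=1/m$. Since $-\frac12\ln(1-a)\le a$ on $[0,\frac12]$,

$$
P(z^\top Qz>u)\le e^{-2u}\det\Big(I-\frac{4Q}m\Big)^{-1/2}\le e^{4\eta-2u}.\tag{13}
$$

**Step 4: Stopping.** Along a sequence of arms, let $V_t$ and $Q_t$ be the matrices formed from its first $t$ arms. Then $Q_0=0$, and

$$
Q_t=\frac m8\Big(I-\Big(I+\frac{8\beta}mV_t\Big)^{-1}\Big)
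$$

is nondecreasing in $t$ in the positive semidefinite order.

Let $\Omega_i$ consist of the prefixes $(i_1,\dots,i_{t+1})$ for which $z_i^\top Q_tz_i\le u$ and one of the following holds:

- $t<T$ and $z_i^\top Q_{t+1}z_i>u$;
- $t=T$ and $i_{T+1}=i$.

By monotonicity, $\Omega_i$ is prefix-free. Every output with $\hat I_T=i$ has a prefix in $\Omega_i$. Conversely, every output with a prefix in $\Omega_i$ has $\hat I_T=i$ or $z_i^\top Q_Tz_i>u$. Cauchy–Schwarz and (12) give

$$
0.99^2\le\Big(\sum_{\omega\in\Omega_i}p_{z_i}(\omega)\Big)^2\le e^{u+9\eta}\sum_{\omega\in\Omega_i}\bar p(\omega)\le e^{u+9\eta}\,\bar{\mathbb P}\big(\hat I_T=i\text{ or }z_i^\top Q_Tz_i>u\big).
$$

The law $\bar{\mathbb P}$ does not depend on $i$. Average over $i\in[J]$, apply (10) and (13) to each value of $Q_T$, and use (9):

$$
0.99^2\le e^{u+9\eta}\big(J^{-1/4}+e^{4\eta-2u}\big)\le2e^{13\eta}J^{-1/8}.
$$

Thus $13\eta\ge\frac18\ln J-1\ge k/512$. The lemma follows because

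$$
T=\frac{\eta m}{\beta}=\eta\max\Big\{\frac m{24\gamma^2},\frac{\sqrt m}{2\varepsilon\gamma}\Big\}
$$

and $m\ge d/2$. ∎

*Proof of Theorem 4.4.* If $k\ge C_1\ln(2d)$, average the bounds of Lemmas D.2 and D.3. Otherwise the last two terms of $\Psi$ sum to at most $kh\le2C_1Lh$, and Lemma D.2 suffices. Solving $T\ge chL\ln(L/\delta)$ for $\delta$ gives the statement about the worst-case error. ∎

*Proof of Corollary 4.5.* Every instance in $\mathcal P$ has $\Delta_{(d)}\ge\gamma$. By Proposition 4.1 and (4),

$$
T^*\le\Big\lceil\max\Big\{32Lh\ln\frac{13L}\delta,\ 83\,\Gamma(\gamma)\Big\}\Big\rceil .
$$

It remains to compare $U=d\sqrt{k\ln(ed/k)}/(\varepsilon\gamma)$ with $\Psi$. Since $k\ge\ln d\ge\ln2$, we have $\ln(ed/k)\le\ln(4d)\le3\ln d\le3\min\{k,L\}$.

- In case (i), $k=d$, so $U=k\sqrt d/(\varepsilon\gamma)$.
- In case (ii), $U\le h\sqrt{3kL}\le\sqrt3\,hL\ln(L/\delta)$.
- In case (iii), $U\le\sqrt3\,dk/\gamma^2$.

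In general,

$$
\Psi\ge\frac{dL+k\sqrt d}{\varepsilon\gamma}\ge\frac{2d^{3/4}\sqrt{kL}}{\varepsilon\gamma}\ge d^{-1/4}U .
$$

Together with Theorem 4.4, these bounds prove the corollary. ∎
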